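# Small buffers in series add up: a sharp stability threshold for a fluid model of Compound TCP on a line of routers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid analyses of Compound TCP with small Drop-Tail buffers treat each router as a separate queue with Poisson input. They lead to a buffer sizing rule that does not depend on the number of routers. We determine how much of this rule survives when the exact end-to-end loss probability is used instead. We consider long-lived flows with a common round trip time on a line of $h$ routers without cross traffic. Each router holds $B\ge2$ packets of fixed size, and only the input to the first router is assumed to be Poisson. As the equilibrium window $w$ grows, the threshold for local stability of the fluid model, in the worst case over link capacities, is $\alpha\gamma_h(B-1)w^{k-1}=\pi/2+o(1)$, uniformly in $h$ and $B$. Here $\alpha>0$ and $0\le k<1$ are protocol parameters, $\gamma_1=2$, and $\gamma_{h+1}=\gamma_h^2/(\gamma_h-1)$, so that $\gamma_h\sim h$. Thus even two-packet buffers can destabilise a sufficiently long line. We also give an explicit line of twelve routers with twelve-packet buffers that satisfies the decentralised rule $\alpha B<\pi/2$ and has an unstable equilibrium at the default parameters.

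## I. Introduction

Large router buffers cause large queuing delays, and they can also destabilise congestion control. Both concerns have motivated the small buffer regime, in which a buffer holds a number of packets that is independent of the bandwidth-delay product [2]. In this regime queues evolve much faster than TCP windows. The aggregate of many flows is treated as Poisson [3], and a router enters the fluid model only through its stationary loss probability.

Ghosh, Jagannathan and Raina [1] applied this approach to Compound TCP [4] with several bottlenecks. They found empirically that each queue, including a core router fed by other routers, resembles an $M/M/1/B$ or $M/D/1/B$ queue. They assigned each router the loss probability $(\text{load})^B$. For a symmetric network of three routers they obtained the sufficient condition for local stability

$$\alpha Bw^{k-1}<\pi/2, \tag{1}$$

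and proposed $\alpha B<\pi/2$ as a decentralised guideline. Prabhakar and Raina [5], following Vinnicombe [6], obtained (1) for any number of bottlenecks under the same per-router loss formula. In their analysis, a series of links reduces to its slowest member.

However, a router that transmits packets of fixed size does not emit a Poisson stream. It absorbs part of each burst and passes on a smoother stream, from which a slightly slower router can absorb a further part. In this paper we keep the fluid model of [1] and the Poisson assumption at the ingress, and we treat the queues along the route exactly. We consider a line of $h$ routers with equal buffers, a common round trip time and no cross traffic.

### A. Dynamical properties

Define

$$\gamma_1=2,\qquad \gamma_{h+1}=\frac{\gamma_h^2}{\gamma_h-1}=\gamma_h+1+\frac1{\gamma_h-1}. \tag{2}$$

The sequence begins $2,\,4,\,16/3,\,256/39$, and induction gives $h+1\le\gamma_h\le\min\{2h,\ h+2+\ln h\}$.

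We show that, for large windows and in the worst case over link capacities, $B$ in (1) must be replaced by $\gamma_h(B-1)$. A bound valid for every line is matched by a construction. With two routers, the admissible buffer is asymptotically a quarter of what (1) allows. On long lines, the quantity to be limited is the total waiting room on the route. These results do not contradict the stability theorems of [1], [5], [6]. They show that independence of the hop count is a property of the per-router approximation.

### B. Statistical properties

Local stability depends on the elasticity $\lambda p'(\lambda)/p(\lambda)$ of the loss probability $p$ with respect to the arrival rate $\lambda$. We therefore need the derivative of a small loss probability in a tandem of finite queues.

With infinite buffers, tandems of deterministic servers reduce to single queues [7], [8], and there are related reductions for trees [9]. Beheshti et al. [10] studied the throughput of networks with tiny buffers. The exponent $\psi$ used below is the known decay rate of the downstream queue in a Brownian tandem [11], [12]. To our knowledge, the worst-case elasticity of a finite-buffer tandem has not been determined before. Our proofs use exponential test functions in the manner of Kingman [13], exponential tilting, and likelihood-ratio derivatives [14]. A concavity property of the loss probability converts logarithmic estimates into sharp estimates of its derivative.

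Our contributions are as follows.

1. We show that the worst-case elasticity is $(1+o(1))\gamma_h(B-1)$ when $V=h(B-1)$ is large and the loss probability lies between two fixed powers of $V$ below $1/V$ (Result 1).
2. We deduce the sharp large-window threshold for local stability (Result 2).
3. We exhibit a twelve-router line on which the rule $\alpha B<\pi/2$ fails (Result 3).

Section II describes the model. Section III studies the loss probability of a line, and Section IV its elasticity. Section V treats stability, and Section VI concludes.

## II. Compound TCP

Routers $1,\dots,h$ are visited in order. Router $j$ is a first-in first-out, store-and-forward server with capacity $C_j$ packets per unit time and service time $s_j=1/C_j$. It holds at most $B\ge2$ packets, including the one in service. A departure precedes a simultaneous arrival. Put

$$b=B-1,\qquad V=hb.$$

A packet is dropped at router $j$ exactly when it finds more than $bs_j$ units of work there. Let $p(\lambda)$ be the long-run fraction of packets dropped anywhere on the line when the input is Poisson with rate $\lambda$. Its elasticity is

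$$G=\lambda p'(\lambda)/p(\lambda).$$

For $N$ flows with round trip time $\tau$ and average window $w(t)$, let $\lambda(t)=Nw(t)/\tau$. The fluid model of [1] is

$$\dot w(t)=\frac{w(t-\tau)}{\tau}\Big[\alpha w(t)^{k-1}\big(1-p(\lambda(t-\tau))\big)-\beta w(t)\,p(\lambda(t-\tau))\Big]. \tag{3}$$

We assume $\alpha,\beta>0$ and $0\le k<1$. The Compound defaults are $(\alpha,\beta,k)=(1/8,1/2,3/4)$, and Reno corresponds to $(1,1/2,0)$. As in [1], equation (3) is a modelling assumption. Only the function $p$ has changed.

An equilibrium with window $w$ satisfies

$$p=q(w):=\frac{\alpha w^{k-2}}{\alpha w^{k-2}+\beta}. \tag{4}$$

Conversely, any line and any rate with $p(\lambda)=q(w)$ give such an equilibrium when $N/\tau=\lambda/w$. Linearising (3) yields $\tau\dot u(t)=-Au(t)-Ku(t-\tau)$, where

$$A=(2-k)(1-q(w))\,\alpha w^{k-1},\qquad K=\alpha w^{k-1}G.$$

Let $\omega\in(\pi/2,\pi)$ solve $-\omega\cot\omega=A$, and put $K_c=\omega/\sin\omega$. By Hayes' criterion [15], all characteristic roots have negative real part if $-A<K<K_c$, and some root has positive real part if $K>K_c$. Since $K_c>\pi/2$ and $K_c-A=\omega\cot(\omega/2)<\pi/2$, the equilibrium is

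$$\text{locally asymptotically stable if } 0\le K\le\pi/2,\qquad \text{unstable if } K>\pi/2+A. \tag{5}$$

## III. Bottlenecks in series

A router that is no slower than one of its predecessors acts as a constant delay. Replacing $s_j$ by $\max_{i\le j}s_i$ therefore leaves the losses unchanged, and we assume $0=s_0<s_1\le\dots\le s_h$. Propagation delays do not affect the losses either, and we omit them. Define

$$\rho_j=\lambda s_j,\qquad \delta_j=1-\rho_j,\qquad \epsilon_j=1-s_{j-1}/s_j.$$

We call $\delta_j$ the *slack* of router $j$, and write $\rho=\rho_h$ and $\delta=\delta_h$. Let $p_j$ be the fraction of all packets that are dropped at router $j$, and let $P_j=p_1+\dots+p_j$.

### A. A recursion for the waiting times

Packet $n$ enters the line at time $T_n$, and $\xi_n=T_{n+1}-T_n$. Let $\chi_n^j$ indicate that it is admitted by all of routers $1,\dots,j$, with $\chi_n^0=1$. Put $\sigma_j=s_1+\dots+s_{j-1}$.

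**Lemma 1.** *There are variables $0=U_n^0\le U_n^1\le\dots\le U_n^h$ with the following properties. If packet $n$ reaches router $j$, it finds work $U_n^j-U_n^{j-1}$ there. If admitted, it starts service at time $T_n+\sigma_j+U_n^j$. Moreover, $Y_n^j=U_n^j+s_j\chi_n^j$ is non-decreasing in $j$, and*

$$U_{n+1}^j=(Y_n^j-\xi_n)^+. \tag{6}$$

*Proof.* Let $T_n+\sigma_j+F_n^j$ be the time at which router $j$ finishes the packets that precede $n$. Set $U_n^j=\max\{0,F_n^1,\dots,F_n^j\}$. By induction on $j$, packet $n$ reaches router $j$, if at all, at time $T_n+\sigma_j+U_n^{j-1}$. This gives the first two claims.

The quantity $F_{n+1}^i+\xi_n$ equals $U_n^i+s_i$ if $\chi_n^i=1$, and equals $F_n^i$ otherwise. If $\chi_n^j=1$, its maximum over $i\le j$ is $U_n^j+s_j$. If the packet is dropped at router $d\le j$, then $F_n^d>U_n^{d-1}+bs_d\ge U_n^i+s_i$ for all $i<d$, so the maximum is $U_n^j$. In both cases the maximum is $Y_n^j$, which proves the remaining claims. ∎

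Starting from an empty line, $Y_n^h\le R:=(V+1)s_h$ for all $n$. Any gap longer than $R$ therefore resets the state, and we may work with the unique stationary version. Conditioning on the most recent such gap gives

$$p(\lambda)=e^{-\lambda R}\sum_{m\ge1}\int_{\mathcal S_m}\lambda^me^{-\lambda(x_1+\dots+x_m)}\,dx,$$

where the sets $\mathcal S_m\subset[0,R]^m$ do not depend on $\lambda$. The series converges geometrically in a complex neighbourhood of each $\lambda>0$. Hence $p$ is analytic, and so is each $p_j$.

When $\rho_j<1$, let $W_n^j$ be the stationary waiting time in the infinite-buffer $M/D/1$ queue with service time $s_j$ and the same arrivals. Put $W_n^0=0$. By (6), $U_n^i\le W_n^i\le W_n^j$ for $i\le j$. Thus routers $1,\dots,j$ regenerate at the start of each busy period of $W^j$.

We use the following standard facts, in which $Z$ is the number of packets in such a busy period:

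$$\mathbb P(W_n^j>0)=\rho_j,\qquad \lambda\,\mathbb EW_n^j=\frac{\rho_j^2}{2\delta_j},$$

$$\mathbb P(Z=n)=\frac{(\rho_jn)^{n-1}e^{-\rho_jn}}{n!},\qquad \mathbb EZ=\delta_j^{-1},\qquad \mathbb EZ^2=\delta_j^{-3}. \tag{7}$$

In particular, $P_j\le\rho_j$.

### B. Bounds on the loss probability

For $0\le y<x\le\infty$, define

$$\psi(x,y)=\inf_{y<r<x}\frac{r^2}{2(r-y)}=\begin{cases}2y,&x\ge2y,\\[2pt] \dfrac{x^2}{2(x-y)},&x<2y.\end{cases}$$

When $\delta_j,\epsilon_j>0$, put

$$\Psi_j=\psi(\delta_j+\epsilon_j,\delta_j),\qquad \nu_j=\min\{2\delta_j,\delta_j+\epsilon_j\},\qquad \kappa_j=1+\frac{\rho_j}{\nu_j}\Big(1-e^{-(\Psi_j-\nu_j)(1-\epsilon_j)}\Big).$$

Then $\kappa_j\ge1$, and

$$\Psi_j=\nu_j+\frac{\nu_j(\delta_j-\nu_j/2)}{\epsilon_j}\ \ge\ \max\Big\{2\delta_j,\ \frac{\delta_j^2}{2\epsilon_j}\Big\}. \tag{8}$$

**Lemma 2.** *We always have $p_j\le\epsilon_j$. If $\delta_j,\epsilon_j>0$, then*

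$$p_j\le\frac{\delta_j}{\kappa_je^{b\Psi_j}-\rho_j}\le\min\Big\{e^{-b\Psi_j},\ \frac1{2b}\Big\}. \tag{9}$$

*Proof.* Let $v_n=U_n^j-U_n^{j-1}$. By (6),

$$v_{n+1}\le v_n+s_j\chi_n^j-s_{j-1}\chi_n^{j-1}. \tag{10}$$

Taking expectations gives $\mathbb E\chi_n^j\ge(1-\epsilon_j)\mathbb E\chi_n^{j-1}$, so $p_j\le\epsilon_j$.

Choose the time unit so that $\lambda=1$. Put $\theta=\nu_j/\rho_j$ and

$$g(u',u)=\frac{\nu_ju'+\Psi_j(u-u')}{\rho_j},\qquad g_n=g(U_n^{j-1},U_n^j),\qquad \hat g_n=g(Y_n^{j-1},Y_n^j).$$

There are three cases.

- If packet $n$ is dropped before router $j$, then $\hat g_n=g_n\ge0$.
- If it is dropped at router $j$, then $g_n\ge b\Psi_j$ and $\hat g_n-g_n=-(\Psi_j-\nu_j)(1-\epsilon_j)$.
- If it is admitted at router $j$, then (8) gives

$$\hat g_n-g_n=\nu_j\big(1+\delta_j-\nu_j/2\big)\le\frac{\nu_j}{1-(\delta_j-\nu_j/2)}=\frac{2\theta}{2+\theta}\le\ln(1+\theta).$$

Since $\Psi_j\ge\nu_j$, we have $g_{n+1}\le\hat g_n-\theta\xi_n$ when $\xi_n\le Y_n^j$, and $g_{n+1}=0$ otherwise. We integrate over the exponential variable $\xi_n$ and use $\hat g_n\ge\theta Y_n^j$ to get

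$$(1+\theta)\,\mathbb Ee^{g_{n+1}}\le\mathbb Ee^{\hat g_n}+\theta\,\mathbb Ee^{-Y_n^j}.$$

Taking expectations in (6) gives $\mathbb Ee^{-Y_n^j}=\mathbb E(\xi_n-Y_n^j)^+=\delta_j+\rho_jP_j$. By stationarity and the three cases above,

$$\theta P_{j-1}+\theta\kappa_je^{b\Psi_j}p_j\le\mathbb E\big[(1+\theta)e^{g_n}-e^{\hat g_n}\big]\le\theta(\delta_j+\rho_jP_j).$$

This implies the first inequality in (9). The second follows from $e^x-\rho_j\ge\max\{\delta_je^x,x\}$ for $x\ge0$, together with $\Psi_j\ge2\delta_j$. ∎

The lower bounds apply to a group of consecutive routers $i+1,\dots,j$.

**Lemma 3.** *Let $0\le i<j\le h$ and $M\ge(j-i)b$.*

*(a) For every $a\ge1$ there is $c>0$, depending only on $a$, with the following property. If $0<D\le1/4$, $\delta_j\le D$, $\delta_i\ge2D$ and $M\le a/D$, then $p\ge cD$.*

*(b) Along a sequence of lines, suppose that $L\to\infty$, $L=o(M)$, $M\delta_i/L\to x\le\infty$ and $M\delta_j^+/L\to y<x$. Then $p\ge M^{-1}e^{-(\psi(x,y)+o(1))L}$.*

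*Proof.* Take $\lambda=1$. Suppose that $\delta_j^+\le r_0<r\le\delta_i$, $r<1$, $u\ge1/r$, and $n:=\lceil(M+4u)/(r-r_0)\rceil\le u^2/2$. We first show that

$$p\ge\frac{u}{4(n+1)}\exp\Big(-\frac{nr^2/2+ru}{1-r}\Big). \tag{11}$$

Consider the independent events

$$\mathcal A=\{W_0^i\le u\},\qquad \mathcal B=\{|T_l-T_0-(1-r)l|\le u\ \text{ for } 0\le l\le n\}.$$

Since $\rho_i\le1-r$, Lindley's recursion gives $U_l^i\le W_l^i\le2u$ for $0\le l\le n$ on $\mathcal A\cap\mathcal B$. Any of these packets that is admitted at router $j$ therefore has $0\le U_l^j\le2u+M\rho_j$. Service starts at that router are at least $\rho_j\ge1-r_0$ apart. So at most

$$1+M+\frac{(1-r)n+3u}{1-r_0}$$

of the packets $0,\dots,n$ are admitted there. The number dropped is at least $((r-r_0)n-3u)/(1-r_0)-M\ge u$.

Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$. Let $\mathbb Q$ be the law under which $\xi_0,\dots,\xi_{n-1}$ are independent exponentials with mean $1-r$. Kolmogorov's inequality gives $\mathbb Q(\mathcal B)\ge1-n/u^2\ge1/2$. On $\mathcal B$,

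$$\frac{d\mathbb P}{d\mathbb Q}=(1-r)^n\exp\Big(\frac{r(T_n-T_0)}{1-r}\Big)\ge\exp\Big(-\frac{nr^2/2+ru}{1-r}\Big).$$

The expected number of drops among these packets is $(n+1)p$, so (11) follows.

For (a), enlarge $M$ to $a/D$ and take $r_0=D$, $r=2D$ and $u=10a/D$.

For (b), fix $y<y'<r'<x$ and take $r_0=y'L/M$, $r=r'L/M$ and $u=ML^{-1/4}$. Then $n\sim M^2/((r'-y')L)$, and the hypotheses of (11) eventually hold. The exponent in (11) is $-(1+o(1))Lr'^2/(2(r'-y'))$, and the prefactor eventually exceeds $1/M$. Optimising over $y'$ and $r'$ completes the proof. ∎

### C. Dependence on the arrival rate

For a fixed line and $\rho<1$, define

$$I=\rho-1-\ln\rho=\sum_{m\ge2}\frac{\delta^m}{m},\qquad \Lambda(I)=\ln\frac{\delta}{\rho\,p}.$$

**Lemma 4.** *The function $\Lambda$ is concave on $(0,\infty)$, and*

$$G=\delta\Lambda'(I)-\frac1\delta\ \le\ \frac6\delta\ln\frac2p. \tag{12}$$

*Proof.* Consider a busy period of $W^h$ with $n$ packets whose internal gaps add up to $T$. Its likelihood is

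$$\lambda^{n-1}e^{-\lambda T}e^{-\lambda(ns_h-T)}=\lambda^{n-1}e^{-n\rho}.$$

Given $Z=n$, the gaps are therefore uniform on a set that does not depend on $\lambda$. Hence the conditional mean number $\ell_n$ of drops does not depend on $\lambda$ either. By the renewal reward theorem and (7),

$$e^{-\Lambda(I)}=\rho\sum_n\ell_n\mathbb P(Z=n)=\sum_n\ell_n\frac{n^{n-1}e^{-n}}{n!}\,e^{-nI}.$$

A sum of exponentials with non-negative coefficients is log-convex, so $\Lambda$ is concave. The identity in (12) follows from $dI/d\ln\lambda=-\delta$.

Let $\tilde I$ correspond to slack $\delta/2$. Then $I-\tilde I\ge3\delta^2/8$ and $\Lambda(\tilde I)\ge\ln(\delta/2)$. Concavity gives $\Lambda'(I)\le\frac{8}{3\delta^2}\ln\frac{2}{\rho p}$. The inequality in (12) follows because $\rho\ge p$. ∎

To apply (5), we must also exclude a negative elasticity.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that $G\ge0$ whenever $\delta>0$ and $p<c_0\delta^2$.*

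*Proof.* Suppose that $dp_j/d\lambda<0$ for some $j$. We show that $p\ge c_0\delta_j^2$, which suffices since $\delta_j\ge\delta$.

Number the packets in a busy period of $W^j$ from $0$. Then

$$p_j=\delta_j\sum_{m\ge1}\int\lambda^me^{-\lambda T}\,dx,\qquad T=x_1+\dots+x_m.$$

The integral is over the gap vectors for which packet $m$ belongs to the busy period and is dropped at router $j$. For these vectors, $ms_j-T=W_m^j>bs_j$, and (10) gives $m\epsilon_j>b$. The elasticity of the integrand is $m-\lambda T=\delta_jm+\lambda W_m^j$. Termwise differentiation, justified by the exponential tail of $Z$, yields

$$0>\frac{\lambda}{p_j}\frac{dp_j}{d\lambda}\ge b\rho_j+\frac{b\delta_j}{\epsilon_j}-\frac{\rho_j}{\delta_j}.$$

Consequently $\delta_j<1/2$ and $b<2d/\delta_j^2$, where $d=\frac12\min\{\delta_j,\epsilon_j\rho_j\}$.

Take $\lambda=1$. Let $\tilde W$ be the $M/D/1$ queue with the same arrivals and service time $\rho_j-d\ge\max\{\rho_{j-1},1/4\}$. Its slack $\tilde\delta$ lies in $[\delta_j,3\delta_j/2]$. Let $\tilde Z$ be the number of packets in one of its busy periods, and put $m=\lceil2/\delta_j^2\rceil$.

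By (7) and Stirling's formula, $\mathbb P(\tilde Z=n)\ge e^{-1}n^{-3/2}e^{-2n\tilde\delta^2}$. A stationary packet has at least $m$ predecessors in its busy period with probability $\tilde\delta\,\mathbb E(\tilde Z-m)^+$. Summing over $2m\le n\le3m$ shows that this probability is at least an absolute constant $c_1>0$.

Such a packet satisfies $W_n^j\ge\tilde W_n+md>W_n^{j-1}+b\rho_j$. Its busy period in $W^j$ must contain a drop at one of routers $1,\dots,j$. Otherwise (6) would give $U^i=W^i$ for all $i\le j$ throughout that period, and the packet itself would be dropped.

Let $\mathcal L$ be the event that a busy period of $W^j$ contains such a drop. By the Cauchy–Schwarz inequality,

$$c_1\le\delta_j\,\mathbb E[Z;\mathcal L]\le\delta_j\big(\delta_j^{-3}\,\mathbb P(\mathcal L)\big)^{1/2}.$$

Hence $p\ge\delta_j\mathbb P(\mathcal L)\ge c_1^2\delta_j^2$. ∎

## IV. Worst-case elasticity of the loss probability

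Let $G^*(h,B,q)$ be the supremum of $G$ over all capacities $C_1,\dots,C_h$ and all rates $\lambda$ with $p(\lambda)=q$.

**Result 1.** *Fix $a>1$. Let $h\ge1$, $B\ge2$ and $q$ vary so that $V=h(B-1)\to\infty$ and $V^{-1-a}\le q\le V^{-1-1/a}$. Then*

$$G^*(h,B,q)=(1+o(1))\,\gamma_h(B-1).$$

The proof occupies this section. Write $q=V^{-1}e^{-L}$, so that $L\asymp\ln V$. It suffices to prove each bound along a further subsequence of any given subsequence. We may therefore assume that $h$ is constant or that $h\to\infty$, and that the scaled quantities below converge in $[0,\infty]$.

### A. An upper bound for every line

Consider any sequence of lines and rates with $p=q$.

*The slacks cannot be too small.* Fix $m\ge1$. Put $M=\lceil h/m\rceil b$ and $j_l=\min\{h,l\lceil h/m\rceil\}$ for $0\le l\le m$. Let $y_l=\lim M\delta_{j_l}^+/L$, so that $\infty=y_0\ge y_1\ge\dots\ge y_m$.

Since $M\asymp V$, Lemma 3(b) gives

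$$\psi(y_{l-1},y_l)\ge1\quad\text{whenever } y_l<y_{l-1}. \tag{13}$$

By the definition of $\psi$, it follows that $y_l\ge r-r^2/2$ for every finite $r\in[0,y_{l-1}]$. We take $r=2/\gamma_l$ inductively and use (2) to obtain

$$y_l\ge2/\gamma_{l+1},\qquad 0\le l\le m. \tag{14}$$

In particular, $V\delta/L$ is eventually bounded below by a positive constant. If $V\delta/L\to\infty$, then (12) gives $G=o(V)$ and we are done. We may thus assume

$$\delta\asymp L/V,\qquad \Lambda(I)=(1+o(1))L.$$

We now raise the arrival rate and mark quantities at the new rate with a tilde. By Lemma 4,

$$G\le\delta\,\frac{\Lambda(I)-\Lambda(\tilde I)}{I-\tilde I}. \tag{15}$$

*Case I: $h$ is constant.* Take $m=h$, so that $y_j=\lim b\delta_j/L$. Fix a small $t\in(0,y_h)$ and multiply the rate by $1+tL/b$. The scaled slacks now tend to $y_j-t$.

If $y_j=\infty$ or $y_j=y_{j-1}$, then either $\epsilon_j=0$ or, by (8), $b\tilde\Psi_j/L\to\infty$. The loss at such a router is smaller than every fixed power of $1/V$.

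For each remaining router, $b\tilde\Psi_j/L\to\phi_j(t):=\psi(y_{j-1}-t,y_j-t)$, and $\phi_j(0)\ge1$ by (13). If $y_{j-1}\ge2y_j$, then $\phi_j(t)=\phi_j(0)-2t$. Otherwise, for small $t$,

$$\phi_j(t)=\phi_j(0)\,(1-t/y_{j-1})^2\ge1-\gamma_jt,$$

where we used (14). In both cases $\phi_j(t)\ge1-\gamma_ht$.

These routers have $\tilde\delta_j\asymp\tilde\delta$, so the first bound in (9) gives $\Lambda(\tilde I)\ge(1-\gamma_ht-o(1))L$. Also $I-\tilde I\sim(L/b)^2(y_ht-t^2/2)$. By (15),

$$\limsup\frac Gb\le\frac{\gamma_hy_h}{y_h-t/2}.$$

Letting $t\downarrow0$ proves the upper bound in this case.

*Case II: $h\to\infty$.* By (14), $\liminf V\delta/L\ge2m/\gamma_{m+1}$ for every $m$. Hence

$$\liminf V\delta/L\ge2. \tag{16}$$

Raise the rate until $\tilde\delta=1/V$. This increases $\ln\lambda$ by at most $2\delta$. Put $D=L^2/V$, so that $\delta=o(D)$. We claim that $\tilde p=O(D)$. Let $i<h$ be the last index with $\delta_i\ge2D$ at the original rate. We split the line into three parts.

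- If $i\ge1$, routers $1,\dots,i$ form a line whose slack stays above $D$. Applying (12) to this line gives $d\ln\ln(2/P_i)/d\ln\lambda\ge-6/D$. So $\ln(2/\tilde P_i)\ge e^{-12\delta/D}\ln(2/q)$, and eventually $\tilde P_i\le1/V$.
- The routers after $i+1$ lose at most $\sum_{j>i+1}\epsilon_j\le2\delta_{i+1}\le4D$ in total.
- Router $i+1$ loses at most $\epsilon_{i+1}\le8D$ if $\delta_i<4D$, and at most $1/(2b)\le D$ if $b\ge1/D$. One of these conditions eventually holds. Otherwise Lemma 3(a), applied at the original rate with $2D$ in place of $D$, would give $q\ge cD$.

The claim follows, and so $\Lambda(\tilde I)\ge-o(L)$. Since $I-\tilde I\sim\delta^2/2$, (15) and (16) give

$$G\le(2+o(1))L/\delta\le(1+o(1))V.$$

As $\gamma_h\sim h$, this is the required bound.

### B. Lines that attain the bound

Fix a small $\eta>0$. We shall construct a line, a rate $\lambda_0$ with slack $\delta^\circ\asymp L/V$, and a constant $\zeta\in(0,1)$ such that

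$$p(\lambda_0)\le V^{-1}e^{-(1+\eta-o(1))L},\qquad p\big((1+\zeta\delta^\circ)\lambda_0\big)\ge q. \tag{17}$$

By continuity, $p=q$ at some intermediate rate, whose slack lies in $[(1-\zeta)\delta^\circ,\delta^\circ)$. Passing from that rate to $\lambda_0$ increases $\Lambda$ by at least $(\eta-o(1))L$, and increases $I$ by at most $(1+o(1))\zeta(\delta^\circ)^2$. By Lemma 4, the elasticity at the intermediate rate satisfies

$$G\ge(1-\zeta-o(1))\,\frac{\eta L}{\zeta\delta^\circ}. \tag{18}$$

*Case I: $h$ is constant.* Choose the capacities so that, at rate $\lambda_0$,

$$\delta_j=\frac{y_jL}{b},\qquad y_j=\frac{2(1+\eta)}{\gamma_{j+1}}\quad(1\le j\le h),$$

and put $y_0=\infty$. By (2), $\psi(y_{j-1},y_j)=1+\eta$ for every $j$. Lemma 2 then gives the first part of (17).

Direct calculation gives

$$\psi(y_{h-1}-t,\,y_h-t)=1+\eta-\gamma_ht+O(t^2).$$

This is less than $1$ for some $t=\eta/\gamma_h+O(\eta^2)$. Lemma 3(b), applied to the last router, gives the second part of (17) with $\zeta=t/y_h$. By (18), $G\ge(1-O(\eta)-o(1))\gamma_hb$.

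*Case II: $h\to\infty$.* We first record a consequence of (8). If $\rho_j\ge1/2$ and $1/\delta_j-1/\delta_{j-1}=d>0$, then $\epsilon_j=d\delta_{j-1}\delta_j/\rho_j$, and

$$\Psi_j\ge\max\Big\{2\delta_j,\ \frac{\rho_j(1-d\delta_j)}{2d}\Big\}\ge\frac1{8d}. \tag{19}$$

Put $H=2\ln(1/q)$, so that $2L\le H=O(L)$. The line has three segments, which we describe by their loads at rate $\lambda_0$.

The first segment ends at load $1/2$. If $b\ge H$, it is a single router, which loses at most $e^{-b}\le q^2$. If $b<H$, its first router has load $q^2$, and the loads then rise geometrically to $1/2$ in $\lceil8H^2\rceil$ steps. Here $p_1\le\rho_1=q^2$, and the subsequent routers have $\epsilon_j\le1/(8H)$ and hence $\Psi_j\ge H$. In either case each router loses at most $q^2$. The segment has $o(h)$ routers, because $h\ge V/H$ when $b<H$.

The second segment has $\lceil\eta h\rceil$ routers, along which $1/\delta_j$ increases in steps of $b/(8H)$. By (19), each loses at most $q^2$. The first two segments together lose at most $hq^2\le V^{-1}e^{-2L}$.

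The third segment consists of all the remaining routers. Along it, $1/\delta_j$ increases in steps of

$$d=\frac{b}{2(1+\eta)L}.$$

Here $\delta_j\le8H/(\eta V)=O(L/V)$ and $d\delta_j=O(1/h)$, for fixed $\eta$. Thus (19) gives $b\Psi_j\ge(1+\eta-o(1))L$, uniformly in $j$. Since $b\nu_j=o(L)$ and $\epsilon_j\to0$, eventually $(\Psi_j-\nu_j)(1-\epsilon_j)\ge1/b$. Therefore $\kappa_j\ge1/(8b\delta_j)$, and (9) gives

$$p_j\le16\,b\,\delta_j^2\,e^{-b\Psi_j}.$$

The sum over this segment is at most $O(L^2/V)\,e^{-(1+\eta-o(1))L}$. This proves the first part of (17). Adding up the steps also shows that

$$(1-2\eta-o(1))\frac V{2L}\le\frac1{\delta^\circ}\le(1+o(1))\frac V{2L}. \tag{20}$$

For the second part of (17), we treat the last $\lceil\eta^2h\rceil$ routers as one group. Put $i=h-\lceil\eta^2h\rceil$ and $M=(h-i)b$. Let $x=\lim M\delta_i/L$ and $y=\lim M\delta^\circ/L$ at rate $\lambda_0$. Then $2\eta^2\le y\le3\eta^2$, and

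$$\frac1y-\frac1x=\frac1{2(1+\eta)}.$$

Hence $x/y=1+O(\eta^2)$, and

$$\psi(x-\zeta y,\,y-\zeta y)\le\frac{(x-\zeta y)^2}{2(x-y)}=(1+\eta)(1-\zeta)^2+O(\eta^2).$$

This is less than $1$ for some $\zeta=\eta/2+O(\eta^2)$. Lemma 3(b) gives the second part of (17). By (18) and (20), $G\ge(1-O(\eta)-o(1))V$.

Letting $\eta\downarrow0$ in both cases completes the proof of Result 1. ∎

## V. Impact of buffer sizing on stability

### A. The local stability threshold

**Result 2.** *Fix $\alpha,\beta>0$, $0\le k<1$ and $\eta>0$. There is $w_0$ such that the following hold for system (3), for all $w\ge w_0$, $h\ge1$ and $B\ge2$. Write $\Gamma=\alpha\gamma_h(B-1)w^{k-1}$.*

*(i) If $\Gamma\le\pi/2-\eta$, then for every choice of capacities, every equilibrium with window $w$ is locally asymptotically stable.*

*(ii) If $\pi/2+\eta\le\Gamma\le1/\eta$, then for some choice of capacities and of $N/\tau$, there is an unstable equilibrium with window $w$.*

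*Proof.* It suffices to argue along sequences with $w\to\infty$, passing to subsequences as needed. We have $q=q(w)\asymp w^{k-2}$ and $A\to0$.

For (i), note that $V\le\gamma_hb=O(w^{1-k})$. Put $D=\sqrt{q/c_0}$, so that $VD=O(1)$. If $\delta\le D$, then Lemma 3(a) with $i=0$ and $j=h$ gives $q\ge cD$, which is false for large $w$. So $\delta>D$, and Lemma 5 gives $K\ge0$.

Suppose that $V\le w^{(1-k)/2}$. The same argument with $D=w^{-(1-k)/2}$ gives $\delta>w^{-(1-k)/2}$. By (12), $K=O(w^{-(1-k)/2}\ln w)\to0$.

Otherwise $\ln V\asymp\ln w$ and $qV=O(1/w)$. Result 1 then applies and gives $K\le(1+o(1))\Gamma$. In both cases, (5) gives stability.

For (ii), we have $V\asymp w^{1-k}$, so Result 1 applies again. It provides a line and a rate with $p=q(w)$ and $K\ge(1-o(1))\Gamma$. Eventually $K>\pi/2+A$, and (5) gives instability. ∎

Appending routers no slower than the last one does not change $p$, so an unstable example persists on all longer lines. For fixed $B$, the least number of routers that can destabilise an equilibrium with window $w$ is therefore

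$$(1+o(1))\,\frac{\pi\,w^{1-k}}{2\alpha(B-1)}.$$

In the other direction, $\gamma_h\le2h$. So for large windows, the route budget $\alpha h(B-1)w^{k-1}\le\pi/4-\eta$ ensures local stability on every line.

### B. An example with twelve routers

The failure of (1) does not require large windows or very long routes.

**Result 3.** *Take the default Compound parameters, $B=12$ and $h=12$, with capacities proportional to $(2j+6)/(2j+3)$ for $j=1,\dots,12$. Then $\alpha B=3/2<\pi/2$. Nevertheless, for some value of $N/\tau$, system (3) has an unstable equilibrium with $4<w<144$.*

If the last link runs at 100 Mbps, the first runs at 144 Mbps.

*Proof.* At the rate $\lambda_0=0.9\,C_{12}$ we have $\delta_j=3/(2j+6)$ and $\Psi_1=3/4$. For $j\ge2$, write $m=2j+6$. Then $\epsilon_j=6/((m-3)(m-2))\le\delta_j$, and

$$\Psi_j=\frac{\delta_j^2}{2\epsilon_j}+\delta_j+\frac{\epsilon_j}2\ge\frac34-\frac3{4m}+\frac{15}{2m^2}>0.73.$$

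Direct evaluation gives $\Psi_2,\Psi_3>3/4$. For $j\ge4$ we have $\nu_j<0.26$, $\epsilon_j\le1/22$ and $\rho_j\ge11/14$, so $\kappa_j>1+3(1-e^{-0.44})>2$. Also $\sum_{j\le3}\delta_j=0.925$ and $\sum_{j\ge4}\delta_j<1.31$. With $b=11$, Lemma 2 gives

$$p(\lambda_0)\le\frac{0.925}{e^{8.25}-1}+\frac{1.31}{2e^{8.03}-1}<\frac{0.925}{3800}+\frac{1.31}{6000}<5\times10^{-4}.$$

Define $z(\lambda)=(4p/(1-p))^{1/5}$. By (4), the rate $\lambda$ gives an equilibrium with window $w=z^{-4}$. The bound above implies $z(\lambda_0)<0.289$.

At $\lambda_1=1.0421\,C_{12}$, the throughput bound $\lambda(1-p)\le C_{12}$ gives $z(\lambda_1)^5\ge0.1684>0.7^5$. Moreover, $\ln(\lambda_1/\lambda_0)<0.1467$. We apply the mean value theorem on a subinterval over which $z$ crosses $[0.289,0.7]$. This gives a rate at which

$$0.289\le z\le0.7,\qquad \frac{dz}{d\ln\lambda}>\frac{0.411}{0.1467}>2.8.$$

At this rate, $4<w<144$ and $1/(1-p)=1+z^5/4<1.0421$. Since $dz/d\ln\lambda=zG/(5(1-p))$,

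$$K-A=\frac58(1-p)\Big(\frac{dz}{d\ln\lambda}-\frac z4\Big)>\frac58\cdot\frac{2.625}{1.0421}>1.574>\frac\pi2.$$

The equilibrium is unstable by (5). ∎

At this equilibrium, the left-hand side of (1) is at most $1.05$.

## VI. Conclusions

We studied the small buffer fluid model of Compound TCP on a line of Drop-Tail routers, using the exact end-to-end loss probability for Poisson input and packets of fixed size.

From a *statistical* perspective, a line of slowly decreasing capacities can respond to load like one large buffer. In the regime of Result 1, its worst-case loss elasticity is asymptotic to $\gamma_h(B-1)$. The per-router approximation $\sum_j(\lambda/C_j)^B$ has elasticity $B$ for every $h$.

From a *dynamical* perspective, this determines the worst-case local stability threshold for large windows. At a given large window, no buffer size $B\ge2$ ensures stability on lines of every length. A rule that holds for all capacities must limit the buffering along the whole route.

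Our results are local, and Results 1 and 2 come without a rate of convergence. The upper bounds do not cover unequal buffers, variable packet sizes or merging traffic. In particular, the case $h=2$ describes the edge and core topology of [1] only when one of its two sets of flows is active. It would be of interest to find the corresponding constant when both are active.
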